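# Optimality of mode switching in active sensing at small noise and subquadratic effort

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study station keeping by a mass-damper whose only sensor reports the rate of change of a known scene. The scene is smooth, with curvature bounded and bounded away from zero. Force and sensor carry white noise of size $\epsilon$, and the cost is the long-run average of $x^2+\lambda|u|^p$. For $1<p\le2$ we solve this nonlinear dual control problem to leading order as $\epsilon\to0$, over all causal controllers.

For $1<p<2$, every asymptotically optimal controller switches between two modes. It spends negligible effort while the posterior variance of its position climbs to an upper threshold. It then makes one brief movement, of explicit shape, that resets the variance to a lower threshold. The thresholds merge at $p=2$, where a persistent sinusoid with output feedback is asymptotically optimal. For $p>2$, every controller whose cost has the optimal order is active for a positive fraction of the time.

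## I. Introduction

A receptor that adapts to constant stimuli tells a motionless animal little about where it is. Weakly electric fish compensate by swimming back and forth inside their refuge, particularly in the dark [1]. These movements are not steady. The fish alternate between fast "explore" epochs and slow "exploit" epochs, and the same pattern has been found in organisms from amoebae to humans [2].

A simple model explains why some movement is needed. A mass-damper that senses only the time derivative of a scene is linearly unobservable at rest, although it can be nonlinearly observable [3], [4]. Biswas, Sontag and Cowan [5] proved that output feedback cannot stabilize it to a point. For a quadratic scene with measured velocity, they locally stabilized a periodic orbit with a persistent sinusoid, a design later applied to ground robots [6].

Why the movement should be intermittent has remained open. Optimal intermittent sensing under noise is posed as future work in [5]. A heuristic that switches exploration on and off at two uncertainty thresholds beats persistent excitation in simulations [2], and the recent review [7] still rests on that evidence. The obstacle is that this is a dual control problem [8]: the input determines the quality of a nonlinear, non-Gaussian filter.

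In this paper we solve the problem in the limit of small noise, for known smooth scenes with curvature bounded above and away from zero, and without a velocity sensor (Section II). The cost contains only position error and an effort $|u|^p$. It is strictly convex, with no reward for information and no charge for switching. We bound what any controller can know about its position (Section III). For $1<p\le 2$ we deduce a lower bound on the cost (Section IV) and attain it (Section V). Our main result is that, for $1<p<2$, *every* asymptotically optimal controller follows a two-threshold rule with explicit thresholds, timing and waveform, whereas for $p>2$ sustained activity is necessary (Section VI).

## II. System definition and scales

### A. The model

Let $x$ be the position, $z$ the velocity, $s(x)$ the scene and $\gamma=s'$. Adding noise to the model of [3], [5] gives

$$
dx=z\,dt,\qquad dz=(-z+u)\,dt+\epsilon\,dW,\qquad dY=\gamma(x)z\,dt+\epsilon\,dV, \tag{1}
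$$

where $W,V$ are standard Brownian motions. Any other fixed ratio of noise levels can be absorbed into $\gamma$. We assume throughout:

- **(A1)** $\gamma\in C^2$, the derivatives $\gamma',\gamma''$ are bounded, and $\inf|\gamma'|>0$.
- **(A2)** $x(0)$ has a fixed law with all moments finite, $z(0)\sim N(0,\epsilon^2/2)$, and $x(0),z(0),W,V$ are independent.

Changing the sign of $Y$ if necessary, we take $\gamma'>0$. A *controller* is a nonanticipative functional of $Y$ and an independent random seed for which (1) has a strong solution. Let $\mathcal Y_t$ be its information at time $t$, and let $\Sigma(t)=\operatorname{Var}(x(t)\mid\mathcal Y_t)$. For fixed $\lambda>0$ and $p>1$, put

$$
J=\limsup_{t\to\infty}\frac1t\,E\int_0^t\big(x^2+\lambda|u|^p\big)\,dt',\qquad J^*=\inf J .
$$

Write $\gamma_0=\gamma(0)$, $\gamma_1=\gamma'(0)$, $\beta=(1+\gamma_0^2)^{1/2}$ and $\rho=\gamma_1/\beta$. The controller knows the two signals

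$$
\dot{\bar z}=-\bar z+u,\qquad \dot v=-\beta v+u,\qquad \bar z(0)=v(0)=0 .
$$

We have $z=\bar z+\epsilon\zeta$, where $\zeta$ is stationary and $d\zeta=-\zeta\,dt+dW$. Thus $\bar z$ is the commanded velocity. The signal $v$ is a filtered version of it, and $v^2$ will turn out to measure the rate at which information arrives.

We observe the system at a late random time $\tau$, exponential with mean $T$ and independent of everything else. Write $\langle f\rangle=Ef(\tau)$. If $J<\infty$, the Abelian theorem shows that all large $T$ satisfy

$$
T\ge\epsilon^{-2},\qquad \langle x^2+\lambda|u|^p\rangle\le J+\epsilon^2 . \tag{2}
$$

Our results hold for any such choice of $T$. We use three elementary facts.

- $Ef(\tau+t)\le e^{t/T}\langle f\rangle$ for $f\ge0$, and the laws of $\tau+t$ and $\tau$ differ by at most $t/T$ in total variation.
- Causal convolution with a kernel $k$ multiplies $\langle|f|^q\rangle^{1/q}$ by at most $\|k\|_1$. In particular $\langle v^2\rangle\asymp\langle\bar z^2\rangle$.
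- $\langle\dot f\rangle=(\langle f\rangle-Ef(0))/T$.

Limits are taken as $\epsilon\to0$, and $c,C$ denote positive constants independent of $\epsilon$.

### B. The most informative movement

**Lemma II.1.** Let $1<p<2$ and

$$
v_*(t)=e^{-\beta t}\Big(1+e^{-\frac{2-p}{p-1}\beta t}\Big)^{-\frac p{2-p}},\qquad G=\frac{\|v_*\|_2}{\|\dot v_*+\beta v_*\|_p}. \tag{3}
$$

(a) Every $y\in W^{1,p}(\mathbb R)$ satisfies $\|y\|_2\le G\|\dot y+\beta y\|_p$, with equality only for multiples of translates of $v_*$.

(b) If $\|\dot y_n+\beta y_n\|_p=1$ and $\|y_n\|_2\to G$, then after translations and changes of sign $y_n$ converges in $W^{1,p}$ to a multiple of $v_*$.

*Proof.* (a) Put $\alpha=2/p-1$. Bliss's theorem [9] states that, among nonnegative $f$ of unit norm in $L^p(0,\infty)$, the integral $\int_0^\infty \xi^{\alpha-2}(\int_0^\xi f)^2d\xi$ is maximal exactly when $f=c_1(1+c_2\xi^\alpha)^{-1-1/\alpha}$ with $c_1,c_2>0$. Substitute $\xi=e^{p\beta t/(p-1)}$ and $y=e^{-\beta t}\int_0^\xi f$. The operator $\mathcal T=(\partial_t+\beta)^{-1}$ is convolution with $e^{-\beta t}1_{t>0}$, so an input that changes sign does strictly worse than its absolute value.

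(b) We follow Lieb's method [10]. It suffices to extract a convergent subsequence. Let $u_n=\dot y_n+\beta y_n$. Since $\|y_n\|_2^2\le\|y_n\|_p^p\|y_n\|_\infty^{2-p}$, we may translate so that $|y_n(0)|\ge c$. Along a subsequence $u_n\rightharpoonup u\ne0$, and both $y_n$ and $h_n=\mathcal T^*y_n$ converge pointwise.

With $p'=p/(p-1)$ we have $\|h_n\|_{p'}\le G^2$ and $\int u_nh_n\to G^2$. By uniform convexity, $u_n-\operatorname{sgn}(h_n)|h_n/G^2|^{p'-1}\to0$ in $L^p$. Hence $u_n\to u$ almost everywhere along a further subsequence. The Brezis–Lieb lemma [11] then gives $\|u_n-u\|_p^p\to1-\theta$, where $\theta=\|u\|_p^p>0$. Therefore

$$
G^2=\|\mathcal Tu\|_2^2+\lim\|\mathcal T(u_n-u)\|_2^2\le G^2\big(\theta^{2/p}+(1-\theta)^{2/p}\big).
$$

This forces $\theta=1$, so $u_n\to u$ strongly, and (a) identifies the limit. ∎

### C. Scales and thresholds

For $p<2$ set $\kappa=\lambda G^{-p}$. For $p=2$ set $\kappa=\min_\omega\kappa_0(\omega)$, where

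$$
\kappa_\eta(\omega)=(\omega^2+\beta^2)\Big(\lambda+\frac1{(\omega^2+\eta^2)(1+\omega^2)}\Big).
$$

The function $\kappa_0$ is strictly convex in $\omega^2$ and has a unique minimizer $\omega_*>0$. Define a time scale $L$ and a cost scale $\Lambda$ by

$$
\Lambda=\frac{\epsilon^2L}{\beta^2}=
\begin{cases}\kappa\rho^{-p}L^{-1-p/2},&1<p\le2,\\ L^{-4p/(p+2)},&p>2.\end{cases} \tag{4}
$$

In all cases $L\to\infty$ and $\epsilon^2L^2=O(L^{-1/2})$.

For $p\le2$, let

$$
g(a,b)=\frac{a+b}2+(b-a)^{p/2-1}(ab)^{-p/2},\qquad 0<a<b,
$$

where for $p=2$ we also allow $a=b$ and read $0^0=1$. This will be the average cost of letting the variance rise from $a$ to $b$ and then resetting it. Substituting $a=y(1-\theta)$ and $b=y(1+\theta)$ gives

$$
g=y+(2\theta)^{p/2-1}(1-\theta^2)^{-p/2}y^{-1-p/2}.
$$

Minimizing over $\theta$ and then $y$ yields the unique minimizer

$$
a_*=m(1-c_p),\qquad b_*=m(1+c_p),\qquad c_p=\sqrt{\frac{2-p}{2+p}}, \tag{5}
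$$

where

$$
m=\Big[\big(1+\tfrac p2\big)(2c_p)^{p/2-1}(1-c_p^2)^{-p/2}\Big]^{\frac2{4+p}}.
$$

The minimum is $g_*=\frac{4+p}{2+p}\,m$, and $g-g_*$ is bounded away from zero outside every neighborhood of $(a_*,b_*)$. For $p<2$ put $D=b_*-a_*$ and $I=1/a_*-1/b_*$, so that $g_*=m+I^{p/2}/D$. For $p=2$ we have $m=2^{1/3}$ and $g_*=m+m^{-2}$.

In the slow time $r$, uncertainty, movement and effort are described by

$$
S_\epsilon(r)=\frac{\Sigma(\tau+Lr)}\Lambda,\quad
\mu_\epsilon(dr)=\rho^2L^2v(\tau+Lr)^2dr,\quad
\nu_\epsilon(dr)=\frac\lambda\Lambda|u(\tau+Lr)|^pdr .
$$

The measures live on $(0,\infty)$ with the vague topology. We regard $S_\epsilon$ as a sequence indexed by the rationals $r\ge0$.

A family of controllers, one for each $\epsilon$, is *efficient* if $J=O(\Lambda)$. It is *asymptotically optimal* if $J/J^*\to1$.

**Lemma II.2.** For an efficient family and fixed $K$, the norms of $\bar z$ and $v$ in $L^2(\tau,\tau+KL)$ are $O_P(L^{-1/2})$. If $p<2$, so are their $L^p$ norms.

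*Proof.* For $p<2$, Young's inequality bounds these norms by

$$
C\big(|\bar z(\tau)|+|v(\tau)|+\|u\|_{L^p(\tau,\tau+KL)}\big),
$$

whose $p$th moment is $O(L\Lambda)=O(L^{-p/2})$. For $p\ge2$, average the identity $\frac d{dt}(x\bar z)=\bar z^2+\epsilon\zeta\bar z+x(u-\bar z)$ to obtain

$$
\langle\bar z^2\rangle\le\epsilon^2+6\langle x^2\rangle^{1/2}\langle u^2\rangle^{1/2}. \tag{6}
$$

The right side is $O(L^{-2})$, because $\Lambda^{1/2+1/p}\asymp L^{-2}$. ∎

Thus $(S_\epsilon,\mu_\epsilon,\nu_\epsilon)$ is tight. A *limit point* $(S,\mu,\nu)$ is its limit in law along a sequence on which $J/\Lambda$ tends to some $j$. Both limit measures are finite on bounded intervals. Since $L/T\to0$, their joint law is invariant under forward shifts of $r$, and the law of the triple is invariant under rational shifts.

We next ask how small $S$ can be for a given pattern of movement $\mu$.

## III. An impossibility result for estimating position

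Define

$$
\Pi(r)=\sup_{f(0)=0}\ \frac{f(r)^2}{\int_0^rf'^2+\int_{(0,r]}f^2d\mu}. \tag{7}
$$

The supremum is over $H^1(0,r)$, or equivalently over a countable dense set of smooth functions vanishing near $0$.

Let $\varphi(0)=0$ and $\varphi'(r)=1+\int_{(0,r]}\varphi\,d\mu$. Integration by parts gives $\int f'\varphi'+\int f\varphi\,d\mu=f(r)\varphi'(r)$, so $\Pi=\varphi/\varphi'$ by Cauchy–Schwarz. Hence $\Pi$ is right-continuous and, with $\Pi_-$ denoting its left limit, solves

$$
d\Pi=dr-d\pi,\qquad d\pi:=\Pi\,\Pi_-\,d\mu,\qquad\Pi(0)=0 . \tag{8}
$$

At an atom, $1/\Pi$ increases by $\mu\{r\}$.

**Proposition III.1.** For every limit point of an efficient family, $S(r)\ge\Pi(r)$ almost surely for all rational $r>0$.

*Proof.* Move the time origin to $\tau$ and put $t_1=Lr$. Let $\mathcal F_0$ contain $\tau$, the seed, and the entire past of the state and the noises. Set $\mathcal G_t=\mathcal F_0\vee\mathcal Y_t$.

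*Step 1: a Gaussian comparison model.* Define $\xi$ by $\xi(0)=0$ and $\dot\xi=\zeta-e^{-t}\zeta(0)$. It is independent of $\mathcal F_0$. With $\bar x(t)=\int_0^t\bar z$, we have

$$
x=x^\circ+\epsilon\xi,\qquad x^\circ=x(0)+\epsilon\zeta(0)(1-e^{-t})+\bar x,
$$

and $x^\circ$ is $\mathcal G$-adapted. The observation equation becomes

$$
\epsilon^{-1}dY=\big(B+\gamma_1\bar z\xi+\gamma_0\dot\xi+\mathcal E\big)dt+dV. \tag{9}
$$

Here $B=\epsilon^{-1}\gamma(x^\circ)\bar z+\gamma_0e^{-t}\zeta(0)$ is $\mathcal G$-adapted, and by (A1)

$$
|\mathcal E|\le C(|x|+|x^\circ|)\,|\xi\bar z|+C|x\zeta| .
$$

Fix $M$. Put $t_M=0$ if $|x(0)|>M\epsilon\sqrt L$. Otherwise let $t_M$ be the smaller of $t_1$ and the first time at which $L\int_0^t\bar z^2+(\epsilon L)^{-2}\int_0^t\bar x^2$ reaches $M$. Efficiency gives $Ex(0)^2=O(\epsilon^2L)$ and $E\int_0^{t_1}\bar x^2=O(\epsilon^2L^2)$. By Lemma II.2, the event $\Omega_M=\{t_M=t_1\}$ therefore satisfies

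$$
\lim_{M\to\infty}\limsup_{\epsilon\to0}\Pr(\Omega_M^c)=0 .
$$

On $[0,t_M]$ we have $\bar x^2\le2\|\bar x\|_2\|\bar z\|_2\le2M\epsilon\sqrt L$. In particular $\sup_{[0,t_1]}|\bar x|=o_P(1)$. The suprema of $|\xi|$ and $|\zeta|$ over $[0,t_1]$ are $O(\sqrt L)$ and $O(\sqrt{\log L})$ in every $L^q$. Hence, for fixed $M$,

$$
E\int_0^{t_M}\mathcal E^2dt=O\big(\epsilon\sqrt L+\epsilon^2L^2\log L\big)\to0 .
$$

Let $Q$ have density $\exp(-\int_0^{t_M}\mathcal E\,dV-\frac12\int_0^{t_M}\mathcal E^2dt)$. Given $\mathcal F_0$ and $W$, every drift term in (9) is bounded in $L^2(0,t_M)$, so Girsanov's theorem applies conditionally. The relative entropy of the true law with respect to $Q$ is $\frac12E\int_0^{t_M}\mathcal E^2$. By Pinsker's inequality, their total variation distance tends to zero.

Under $Q$, equation (9) holds up to $t_M$ with $\mathcal E=0$. This model is conditionally Gaussian (compare [12, Ch. 11]). Indeed, removing the remaining drift makes the stopped observation path independent of $\xi$ given $\mathcal F_0$. By Bayes' formula, on $\Omega_M$ the $Q$-law of $\xi$ given $\mathcal G_{t_1}$ is then its prior multiplied by the exponential of an affine functional minus $\frac12\int(\gamma_1\bar z\xi+\gamma_0\dot\xi)^2$. It is Gaussian, with Cameron–Martin form

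$$
\mathcal Q(\psi)=\int_0^{t_1}\Big[(\ddot\psi+\dot\psi)^2+(\gamma_1\bar z\psi+\gamma_0\dot\psi)^2\Big]dt,\qquad\psi(0)=\dot\psi(0)=0 .
$$

The conditional variance of $\xi(t_1)$ is $P=\sup_\psi\psi(t_1)^2/\mathcal Q(\psi)$. This formula defines a $\mathcal Y_{t_1}$-measurable variable $P\le t_1$ on the whole probability space.

*Step 2: return to the true law.* Let $\hat x=E[x(t_1)\mid\mathcal Y_{t_1}]$ and $A=\{\epsilon^2P>\Sigma(t_1)\}$. Let $\theta_N=E\min(Z^2,N)$ for a standard normal $Z$. Shifting $Z$ can only increase this expectation, so

$$
E_Q\big[\min\{(x(t_1)-\hat x)^2,N\epsilon^2P\}\,1_{A\cap\Omega_M}\big]\ge\theta_N\epsilon^2E_Q[P1_{A\cap\Omega_M}] .
$$

Both integrands are $O(\epsilon^2t_1)$, so we may replace $Q$ by the true law with error $o(\epsilon^2t_1)$. The left side is then at most $E[\Sigma(t_1)1_A]$. Thus

$$
E\big(\epsilon^2P-\Sigma(t_1)\big)_+\le\epsilon^2t_1\big(1-\theta_N+\Pr(\Omega_M^c)+o(1)\big).
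$$

Since $M$ and $N$ are arbitrary, $S_\epsilon(r)\ge\beta^2P/L-o_P(1)$.

*Step 3: a test function.* Fix a smooth $f$ vanishing near $0$, and let $F(t)=f(t/L)$. Define $\alpha$, $k$ and $\psi$ by

$$
\beta\alpha-\dot\alpha=\gamma_1Fv,\quad\alpha(t_1)=0;\qquad \dot k+k=-\gamma_0\alpha,\quad k(0)=0;\qquad\psi=F+\int_0^tk .
$$

By Lemma II.2, the functions $\alpha$, $k$ and $\bar z-v$ are $O_P(L^{-1/2})$ in $H^1(0,t_1)$, and hence uniformly. Since $\beta\int_0^tv=\bar x+[\bar z-v]_0^t$, the primitive of $v$ is uniformly $o_P(1)$. Integration by parts gives the same for $Fv$, and the defining equations then give it for $\alpha$, $\dot\alpha$ and $k$.

The function $y=\gamma_1\bar zF+\gamma_0k-(\alpha-\dot\alpha)$ satisfies

$$
\dot y+y=\gamma_1\dot F(\bar z-v),\qquad y(0)=(\beta-1)\alpha(0).
$$

Since $F$ vanishes on $[0,cL]$, the value $\alpha(0)$ is exponentially small. So $\|y\|_2=o_P(L^{-1/2})$. Up to errors of this size in $L^2$,

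$$
\ddot\psi+\dot\psi=\dot F-\gamma_0\alpha,\qquad\gamma_1\bar z\psi+\gamma_0\dot\psi=\gamma_0\dot F+\alpha-\dot\alpha .
$$

The cross terms $\int\dot F\alpha$ and $\int\dot F\dot\alpha$ are $o_P(1/L)$, by parts. Moreover,

$$
\int_0^{t_1}\big[\gamma_0^2\alpha^2+(\alpha-\dot\alpha)^2\big]=\int_0^{t_1}(\beta\alpha-\dot\alpha)^2-(\beta-1)\alpha(0)^2\le\gamma_1^2\int_0^{t_1}F^2v^2 .
$$

We conclude that $\psi(t_1)=f(r)+o_P(1)$ and

$$
\frac L{\beta^2}\mathcal Q(\psi)\le\int_0^rf'^2+\int_0^rf^2d\mu_\epsilon+o_P(1).
$$

The map $\mu\mapsto\int_{(0,r]}f^2d\mu$ is upper semicontinuous. By Step 2, $S(r)$ is therefore almost surely at least the quotient in (7). Take the supremum over countably many $f$. ∎

**Corollary III.2.** Every efficient family has $\langle\bar z^2\rangle\ge cL^{-2}$ for small $\epsilon$.

*Proof.* Otherwise some limit point has $\mu=0$. Then $r=\Pi(r)\le ES(r)\le j$ for all rational $r$, which is impossible. ∎

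## IV. A lower bound on the cost

We now determine what a movement pattern $\mu$ costs. Put $\nu^0=\sum_r\mu\{r\}^{p/2}\delta_r$ if $p<2$, and $\nu^0=\mu$ if $p=2$.

**Lemma IV.1.** Let $(S,\mu,\nu)$ be a limit point of an efficient family.

(a) If $1<p<2$, then $\mu$ is purely atomic, $\nu\ge\nu^0$, and $ES(0)+E\nu(0,1]\le j$.

(b) If $p=2$, then $ES(0)+E\nu^0(0,1]\le j$.

*Proof.* (a) The last inequality follows from $\langle\Sigma\rangle\le\langle x^2\rangle$ and Fatou's lemma, since a stationary measure has no fixed atoms. For the rest we use Lions's concentration argument [13].

Take $f\in C_c^\infty(0,\infty)$ and $F(t)=f((t-\tau)/L)$. By (4),

$$
\int f^2d\mu_\epsilon=\big(\rho\sqrt L\,\|Fv\|_2\big)^2,\qquad\int|f|^pd\nu_\epsilon=\big(G\rho\sqrt L\,\|Fu\|_p\big)^p. \tag{10}
$$

Lemma II.1 gives $\|Fv\|_2\le G\|Fu+\dot Fv\|_p$, and Lemma II.2 gives $\|\dot Fv\|_p=O_P(L^{-3/2})$. Hence $(\int f^2d\mu)^{p/2}\le\int|f|^pd\nu$. Using countably many $f$, we obtain almost surely

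$$
\mu(A)\le\nu(A)^{2/p}
$$

for every bounded interval $A$, including single points. In particular $\nu\ge\nu^0$.

Remove from $(0,K]$ the finitely many atoms of $\nu$ of mass at least $\eta$. Partition the remainder into intervals of $\nu$-mass at most $2\eta$. Its $\mu$-mass is at most $(2\eta)^{2/p-1}\nu(0,K]$, which vanishes as $\eta\to0$. So $\mu$ is purely atomic.

(b) Fix $\eta>0$ and let $\dot h=-\eta h+\bar z$ with $h(0)=0$. Then $h$ is $\mathcal Y$-adapted and $\langle h^2\rangle=O(\Lambda)$. The process $X=x-h+\epsilon\zeta$ satisfies $dX=\eta h\,dt+\epsilon\,dW$, so

$$
2\eta\langle hX\rangle+\epsilon^2=\big(\langle X^2\rangle-EX(0)^2\big)/T\ge-C\epsilon^2 .
$$

It follows that $\langle h(x-h)\rangle\ge-o(\Lambda)$. Since $\langle(x-h)^2\rangle\ge\langle\Sigma\rangle$, we get $\langle x^2\rangle\ge\langle\Sigma\rangle+\langle h^2\rangle-o(\Lambda)$.

Define the power spectrum of $v$, a measure of total mass $\langle v^2\rangle$, by

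$$
\mathcal P_\epsilon(d\omega)=\frac1{2\pi T}E\Big|\int_0^\infty v(t)e^{-i\omega t-t/(2T)}dt\Big|^2d\omega .
$$

Plancherel's theorem gives $\langle h^2+\lambda u^2\rangle=(1+o(1))\int\kappa_\eta\,d\mathcal P_\epsilon$. Therefore

$$
\langle\Sigma\rangle+\int\kappa_\eta\,d\mathcal P_\epsilon\le(j+o(1))\Lambda . \tag{11}
$$

Now $\min\kappa_\eta\uparrow\kappa$ as $\eta\downarrow0$, and $\kappa\langle v^2\rangle/\Lambda=\rho^2L^2\langle v^2\rangle$. Fatou's lemma finishes the proof. ∎

**Theorem 1.** *Assume (A1), (A2) and $1<p\le2$. Then $\liminf J^*/\Lambda\ge g_*$.*

*Proof.* It suffices to show that $j\ge g_*$ for every limit point of an efficient family. By (8) and Lemma IV.1(a),

$$
d\nu^0=\Big(g(\Pi,\Pi_-)-\frac{\Pi+\Pi_-}2\Big)d\pi .
$$

The chain rule for functions of bounded variation gives

$$
\tfrac12\,d(\Pi-g_*)^2=\Big(\frac{\Pi+\Pi_-}2-g_*\Big)(dr-d\pi).
$$

Combining these identities,

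$$
\int_0^K\Pi\,dr+\nu^0(0,K]-g_*K+\frac{g_*^2}2=\frac{(\Pi(K)-g_*)^2}2+\int_{(0,K]}\big(g(\Pi,\Pi_-)-g_*\big)d\pi .
$$

Proposition III.1 and right-continuity give $E\Pi(r)\le ES(0)$ for all $r$. By Lemma IV.1 and stationarity,

$$
0\le E\int_{(0,K]}\big(g(\Pi,\Pi_-)-g_*\big)d\pi\le(j-g_*)K+\frac{g_*^2}2 . \tag{12}
$$

Let $K\to\infty$. ∎

## V. An asymptotically optimal active sensing strategy

### A. The controller

As in [5], we add a periodic probing signal to an output feedback term. Choose a step length $\ell\sim L^{3/4}$, and put $t_k=k\ell$ and $t_k'=t_{k+1}-1$. The controller listens during $H_k=[t_k,t_k']$ and corrects its position during the remaining unit of time.

Let $\vartheta$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Given a probing displacement $\phi$ with $\dot\phi(0)=0$, weights $w_k$ on $H_k$, and gains $K_k$, set

$$
u=\ddot\phi+\dot\phi-\sum_kd_k\,(\ddot\vartheta+\dot\vartheta)(t-t_k'),\qquad
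d_k=\frac{\gamma_0}{\beta^2}\big[Y-\gamma_0\phi\big]_{t_k}^{t_k'}+K_k\hat X_k, \tag{13}
$$

where

$$
\hat X_k=\Gamma_k^{-1}\Big(\int_{H_k}w_k\,dY\Big),\qquad\Gamma_k(X)=\int_{H_k}w_k\dot\phi\,\gamma(X+\phi)\,dt .
$$

The first term of $d_k$ cancels the part of the drift that can be sensed at rest. The second uses a position estimate obtained by probing, and is omitted when $K_k=0$. The accuracy of that estimate is governed by

$$
\sigma_k^2=\operatorname{Var}\int_{H_k}w_k(\gamma_0\zeta\,dt+dV)=\frac1{2\pi}\int|\hat w_k(\omega)|^2\,\frac{\omega^2+\beta^2}{\omega^2+1}\,d\omega .
$$

**Bursts ($p<2$).** For $\chi\in C_c^\infty(\mathbb R)$ put $v_\chi=(1+\partial_t)(\beta-\partial_t)\dot\chi$ and $u_\chi=\dot v_\chi+\beta v_\chi$. The functions $u_\chi$ are dense in $L^p$, because an element of $L^{p'}$ annihilating them is an exponential polynomial and hence zero. Given $\eta>0$, we can therefore fix $\chi$ with

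$$
\rho^2\|v_\chi\|_2^2=I,\qquad G\|u_\chi\|_p\le(1+\eta)\|v_\chi\|_2 .
$$

Choose $\ell$ so that $N=DL/\ell$ is an integer. In every $N$th step, with time measured from the middle of the step, use

$$
\phi=L^{-1/2}(\beta^2-\partial_t^2)\chi,\qquad w_k=\frac{L^{1/2}(1-\partial_t^2)\dot\chi}{\|v_\chi\|_2^2},\qquad K_k=1-\frac{a_*}{b_*}.
$$

In the other steps $\phi=0$ and $K_k=0$. Plancherel's theorem gives $\int w_k\dot\phi=1$ and $\sigma_k^2=\rho^2L/I$.

**Sinusoid ($p\ge2$).** Take $m=2^{1/3}$. Let $\omega=\omega_*$ if $p=2$, and $\omega=1/(L\sqrt\Lambda)\to\infty$ if $p>2$. Use

$$
\phi=A\cos\omega t,\qquad\frac{A^2\omega^2}2\,\frac{\omega^2+1}{\omega^2+\beta^2}=\frac1{(m\rho L)^2},\qquad w_k=\frac{\dot\phi}{\int_{H_k}\dot\phi^2},\qquad K_k=\frac\ell{mL}.
$$

Then $A\asymp\epsilon\sqrt L$ and $\sigma_k^2\sim m^2\rho^2L^2/\ell$.

In both designs $\|\phi\|_\infty\to0$, and $\phi=O(\epsilon\sqrt L)$ at the endpoints of each $H_k$. Uniformly over the steps with $K_k>0$,

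$$
\begin{gathered}
\int w_k\dot\phi=1,\qquad\int|w_k\dot\phi|=O(1),\qquad\sqrt\ell\,\|w_k\|_2=O(L),\\
\sqrt\ell\,\|w_k\|_2\|\phi\|_\infty=o(\sqrt L),\qquad\iota_k:=\int_{H_k}w_ke^{-(t-t_k)}dt=O(L^{1/4}).
\end{gathered} \tag{14}
$$

In particular $\Gamma_k'=\gamma'+O(\|\phi\|_\infty)$, so $\Gamma_k$ has a uniformly Lipschitz inverse on $\mathbb R$.

### B. Stability and cost

**Theorem 2.** *Assume (A1) and (A2). For $1<p\le2$,*

$$
J^*\sim g_*\Lambda=\frac{g_*}{\beta^2}\Big(\frac{\kappa\beta^2}{\rho^p}\Big)^{\frac2{4+p}}\epsilon^{\frac{4+2p}{4+p}},
$$

*and the controller (13) is asymptotically optimal, provided $\eta\to0$ slowly enough when $p<2$. For $p>2$, the controller (13) is efficient.*

*Proof.* The process $X=x-\phi+\epsilon\zeta$ changes only through $\epsilon\,dW$ and the corrections. Write $X_k=X(t_k)$, and let $\Delta_k$ denote the increment over step $k$. Then $X_{k+1}=X_k+\epsilon\Delta_kW-d_k$.

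*Step 1: a linear recursion with small errors.* Let $\zeta_k(t)=\zeta(t)-e^{-(t-t_k)}\zeta(t_k)$ and $n_k=\int_{H_k}w_k(\gamma_0\zeta_k\,dt+dV)$. Let $R_k'$ be $1$ plus the sum of the following quantities:

- $\ell^{-1/2}\sup_{[t_k,t_{k+1}]}(|W-W(t_k)|+|\zeta_k|)$ and $\ell^{-1/2}\|\zeta_k\|_{L^2(H_k)}$;
- $|\zeta_k(t_k')|$, $|\zeta_k(t_{k+1})|$, and the absolute increments of $W$ and $V$ over $[t_k',t_{k+1}]$;
- $|n_k|/\|w_k\|_2$, if $K_k>0$.

Put $R'_{-1}=|\zeta(0)|$. The $R_k'$ are independent. They are sums of Gaussian seminorms with bounded means, so they have uniformly Gaussian tails. Set

$$
R_k=\sum_{i\le k}2^{i-k}R_i',\qquad B_k=R_k|X_k|+\epsilon\sqrt L\,R_k^2 .
$$

Then $|\zeta(t_k)|\le2R_k$, and $|x-X_k-\phi|\le C\epsilon\sqrt\ell R_k$ on $H_k$. The $o(\cdot)$ factors below are deterministic and uniform in $k$.

From (1) we have $\int w_k\,dY=\Gamma_k(X_k)+\epsilon n_k+e_k'$, where

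$$
e_k'=\int w_k\dot\phi\,\big(\gamma(x)-\gamma(X_k+\phi)\big)+\epsilon\int w_k\big(\gamma(x)-\gamma_0\big)\zeta+\epsilon\gamma_0\iota_k\zeta(t_k).
$$

By (14) and $\epsilon L\to0$,

$$
|e_k'|\le C\epsilon\sqrt\ell R_k+C\epsilon\sqrt\ell\,\|w_k\|_2R_k\big(|X_k|+\|\phi\|_\infty+\epsilon\sqrt\ell R_k\big)\le o(1)B_k .
$$

Since $|\Gamma_k'(X)-\gamma_1|\le C(|X|+\|\phi\|_\infty)$, it follows that

$$
\Big|\hat X_k-X_k-\frac{\epsilon n_k}{\gamma_1}\Big|\le C|e_k'|+C\epsilon|n_k|\big(|X_k|+\epsilon|n_k|+\|\phi\|_\infty\big)\le o(1)B_k .
$$

Next, $dY=d\,s(x)+\epsilon\,dV$. Taylor's formula between the endpoints of $H_k$ gives

$$
\big[Y-\gamma_0\phi\big]_{t_k}^{t_k'}=\epsilon(\gamma_0\Delta_kW+\Delta_kV)+O\big(\epsilon R_k+\epsilon\sqrt L\,B_k\big),
$$

and this error is $o(\ell/L)B_k$. Altogether,

$$
X_{k+1}=(1-K_k)X_k+\epsilon Z_k+e_k,\qquad Z_k=\frac{\Delta_kW-\gamma_0\Delta_kV}{\beta^2}-\frac{K_kn_k}{\gamma_1}, \tag{15}
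$$

where $|e_k|\le\delta h_kB_k$, $h_k=K_k+\ell/L$ and $\delta=o(1)$.

*Step 2: the linear part.* Let $X_k^0$ solve (15) with $e_k=0$ and $X_0^0=0$. The $Z_k$ are independent centered Gaussians. We have $\operatorname{Var}n_k=\sigma_k^2-\gamma_0^2\iota_k^2/2$ and $\operatorname{Cov}(n_k,\Delta_kW-\gamma_0\Delta_kV)=-\gamma_0\iota_k$. Hence $q_k=\operatorname{Var}(X_k^0)/\Lambda$ obeys

$$
q_{k+1}=(1-K_k)^2q_k+(1+o(1))\Big(\frac\ell L+\frac{K_k^2\sigma_k^2}{\rho^2L}\Big).
$$

Up to $o(1)$, the quiet steps of a burst cycle add $D$, and the burst applies the map $q\mapsto(a_*/b_*)^2q+a_*D/b_*$. This contraction sends $b_*$ to $a_*$. So $q_k$ eventually lies within $o(1)$ of a sawtooth between $a_*$ and $b_*$. For the sinusoid the forcing term is $(2+o(1))\ell/L$, and eventually $q_k=m+o(1)$. In both cases $q_k$ is bounded and has long-run mean $m+o(1)$.

*Step 3: global stability.* The difference $\tilde X_k=X_k-X_k^0$ satisfies

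$$
|\tilde X_{k+1}|\le(1-K_k)(1+C\delta h_kR_k)|\tilde X_k|+\delta h_k\big(R_k|X_k^0|+\epsilon\sqrt LR_k^2\big).
$$

Over any block of consecutive steps, $\prod(1-K_i)\le C\exp(-c\sum h_i)$. Also

$$
\prod(1+C\delta h_iR_i)\le\exp\Big(\sum_n\theta_nR_n'\Big)
$$

for deterministic $\theta_n\in[0,1]$ with $\sum\theta_n\le C\delta\sum h_i$. By independence and Jensen's inequality, this product has $L^q$ norm at most $\exp(C_q\delta\sum h_i)$. Iterating and applying Hölder's inequality, we find for each fixed $q$ that

$$
\limsup_k\|\tilde X_k\|_{L^q}\le C_q\delta\,\epsilon\sqrt L\ \sup_k\sum_{i\le k}h_i\exp\Big(-\frac c2\sum_{i<n\le k}h_n\Big)=o(\epsilon\sqrt L).
$$

*Step 4: the cost.* For large $k$, the correction $d_k=X_k-X_{k+1}+\epsilon\Delta_kW$ is $O(\epsilon\sqrt L)$ in every $L^q$. In $L^2$, the difference $x-\phi-X_k^0$ is $o(\epsilon\sqrt L)$ on $H_k$ and $O(\epsilon\sqrt L)$ during the correction. The long-run mean of $Ex^2$ is therefore $m\Lambda+o(\Lambda)$ plus the mean of $\phi^2$.

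The corrections have mean effort $O((\epsilon\sqrt L)^p/\ell)$, which is $o(\Lambda)$. This is immediate for $p\ge2$. For $p<2$ the ratio to $\Lambda$ has order $(\epsilon L)^pL/\ell\asymp L^{(1-p^2)/4}\to0$. By Minkowski's inequality, only the probe contributes effort at order $\Lambda$.

- For bursts, $\phi^2$ has mean $O(L^{-2})=o(\Lambda)$. The mean effort is $\lambda L^{-p/2}\|u_\chi\|_p^p/(DL)\le(1+\eta)^p\Lambda I^{p/2}/D$.
- For $p=2$, the probe costs $\frac12A^2(1+\lambda\omega_*^2(1+\omega_*^2))=\kappa(m\rho L)^{-2}=\Lambda/m^2$.
- For $p>2$, it costs $O(A^2+(A\omega^2)^p)=O(\Lambda)$.

For $p\le2$ these estimates give $\limsup J^*/\Lambda\le g_*$, and Theorem 1 gives the reverse inequality. ∎

Theorem 2 exhibits one asymptotically optimal strategy. The next section shows that, for $p<2$, all the others behave in the same way.

## VI. Necessity of mode switching

**Theorem 3.** *Assume (A1) and (A2), and consider any asymptotically optimal family of controllers.*

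*(a) Let $1<p<2$. Then $(S_\epsilon,\mu_\epsilon,\nu_\epsilon)$ converges in law to $(S,\mu,\nu)$, where, with $U$ uniform on $(0,1)$,*

$$
\mu=I\sum_{n\ge0}\delta_{(U+n)D},\qquad\nu=I^{p/2}\sum_{n\ge0}\delta_{(U+n)D}.
$$

*The limit $S$ is the sawtooth that rises at unit rate and falls from $b_*$ to $a_*$ at each atom.*

*(b) For $1<p<2$ there are random times $t_\epsilon\in[\tau,\tau+DL]$ such that*

$$
\sqrt L\,|v(t_\epsilon+\cdot)|\to\frac{\sqrt I}{\rho}\,\frac{v_*}{\|v_*\|_2}
$$

*in probability, uniformly on compact sets. This single movement carries the whole mass of the first atom.*

*(c) Let $p=2$. Then $(S_\epsilon,\mu_\epsilon)\to(m,\ m^{-2}dr)$ in probability, and the normalized spectrum $\mathcal P_\epsilon/\langle v^2\rangle$ converges weakly to $\frac12(\delta_{\omega_*}+\delta_{-\omega_*})$.*

*Proof.* By Theorem 2 the family is efficient and every limit point has $j=g_*$. Letting $K\to\infty$ in (12),

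$$
\int_{(0,\infty)}\big(g(\Pi,\Pi_-)-g_*\big)d\pi<\infty\quad\text{almost surely}. \tag{16}
$$

Also $\liminf_{r\to\infty}\Pi(r)<\infty$ almost surely, because $E\Pi(r)\le g_*$.

(a) Here $\Pi$ decreases only by jumps. Call a jump *good* if $(\Pi,\Pi_-)$ lies in a fixed small neighborhood of $(a_*,b_*)$, so that its size is at least $D/2$. By (16), the other jumps have summable sizes. There are infinitely many good jumps, since otherwise $\Pi\to\infty$. By (16) again, their endpoints converge to $(a_*,b_*)$.

Since $\Pi$ rises at unit rate, the spacing of the good jumps tends to $D$. Their $\mu$-masses tend to $I$. Eventually $\Pi\ge a_*/2$, so the total $\mu$-mass of the other jumps after time $r$ tends to zero.

Thus the shift of $\mu$ by $r$ approaches, as $r\to\infty$, the compact set of measures $I\sum_{n\ge0}\delta_{(\theta+n)D}$ with $\theta\in(0,1]$. The law of its distance from this set does not depend on $r$, so that distance is zero almost surely. Stationarity makes the phase $U$ uniform.

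Let $S^*(r)$ be $b_*$ minus the time from $r$ to the next atom. We have shown that $\Pi(r)-S^*(r)\to0$. Now $S(r)\ge\Pi(r)$, and the law of $S(r)-S^*(r)$ is the same for all rational $r$. Hence $S\ge S^*$. Finally, $\nu\ge\nu^0$ and

$$
ES^*(0)+E\nu^0(0,1]=m+I^{p/2}/D=g_* .
$$

Lemma IV.1(a) and stationarity now force $S=S^*$ and $\nu=\nu^0$. All limit points therefore have the stated law.

(b) By Skorokhod's representation, along a subsequence of any given sequence we may assume that the convergence in (a) is almost sure and that $\sqrt L\|v\|_{L^p(\tau,\tau+DL)}$ stays bounded. For each outcome, choose $f\in C_c^\infty(0,D)$ equal to $1$ near $UD$, and let $y_\epsilon=\sqrt LFv$. By (10),

$$
\|y_\epsilon\|_2\to\frac{\sqrt I}\rho,\qquad G\|\dot y_\epsilon+\beta y_\epsilon\|_p\to\frac{\sqrt I}\rho .
$$

Lemma II.1(b) provides translates of $|y_\epsilon|$ that converge to the stated profile, uniformly and in $L^2$. Since $f^2\mu_\epsilon\to I\delta_{UD}$, the translation times satisfy $(t_\epsilon-\tau)/L\to UD$, and $F=1$ around them. On the original space, take $t_\epsilon\in[\tau,\tau+DL]$ to minimize the distance to the profile in a metric for locally uniform convergence.

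(c) Fix a small $\eta>0$. By (16), after some time the total decrease of $\Pi$ that occurs with $(\Pi,\Pi_-)\notin[m-\eta,m+\eta]^2$ is less than $\eta$. If $\Pi$ later exceeded $m+2\eta$, it would stay above $m+\eta$ and tend to infinity, which is excluded. Similarly, $\Pi$ must reach $m-\eta$ and cannot afterwards fall below $m-2\eta$. So $\Pi\to m$.

By (8), the shifts of $\mu$ tend to $m^{-2}dr$. Stationarity gives $\mu=m^{-2}dr$ and $S\ge m$. Lemma IV.1(b) then gives $S=m$.

Now (11) yields $\limsup\int\kappa_\eta\,d\mathcal P_\epsilon/\langle v^2\rangle\le\kappa$ for every $\eta>0$. The normalized spectra are tight because $\kappa_\eta\ge\lambda\omega^2$. By monotone convergence, each weak limit gives $\kappa_0$ an integral of at most $\kappa$, so it is supported on $\pm\omega_*$. It is symmetric because $v$ is real. ∎

**Remark VI.1.** The threshold ratio $b_*/a_*=(1+c_p)/(1-c_p)$ does not depend on the scene, the noise or the weight $\lambda$. For $p=3/2$ it is about $2.2$, and $v_*=e^{2\beta t}/(1+e^{\beta t})^3$. The gap between the thresholds closes like $\sqrt{2-p}$ as $p\uparrow2$.

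A weaker form of intermittency is forced even if we ask only for the right order of cost.

**Corollary VI.2.** Let $1<p<2$. Every family with $J=O(J^*)$ satisfies $\langle z^4\rangle\ge c\,\epsilon^{-4/(4+p)}\langle z^2\rangle^2$ for small $\epsilon$. In particular, if the velocity kurtosis $\langle z^4\rangle/\langle z^2\rangle^2$ stays bounded, then $J/J^*\to\infty$.

*Proof.* We may assume $\langle z^4\rangle<\infty$. Hölder's inequality gives $\langle\bar z^2\rangle^{4-p}\le\langle|\bar z|^p\rangle^2\langle\bar z^4\rangle^{2-p}$. We have $\langle|\bar z|^p\rangle=O(L^{-1-p/2})$, so Corollary III.2 yields

$$
\Big(\frac{\langle\bar z^4\rangle}{\langle\bar z^2\rangle^2}\Big)^{2-p}\ge\frac{\langle\bar z^2\rangle^p}{\langle|\bar z|^p\rangle^2}\ge cL^{2-p}.
$$

Since $\epsilon=o(1/L)$, replacing $\bar z$ by $z=\bar z+\epsilon\zeta$ changes both moments by factors $1+o(1)$. Finally $L\asymp\epsilon^{-4/(4+p)}$. The last claim follows by applying this along subsequences. ∎

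Above the quadratic exponent the conclusion is reversed.

**Theorem 4.** *Assume (A1), (A2) and $p>2$. Then $J^*\asymp\epsilon^{8p/(5p+2)}$. Every family with $J=O(J^*)$ satisfies, for some $c>0$ and all small $\epsilon$,*

$$
\Pr\big(|u(\tau)|\ge c\,\langle|u|^p\rangle^{1/p}\big)\ge c .
$$

*Proof.* Theorem 2 gives $J^*=O(\Lambda)$, so such a family is efficient. Corollary III.2 and (6) give

$$
\langle x^2\rangle^{1/2}\langle u^2\rangle^{1/2}\ge cL^{-2}=c\Lambda^{1/2+1/p}.
$$

On the other hand, $\langle x^2\rangle=O(\Lambda)$ and $\langle u^2\rangle^{1/2}\le\langle|u|^p\rangle^{1/p}=O(\Lambda^{1/p})$. So all these upper bounds are sharp in order. Hence $J\ge c\Lambda\asymp\epsilon^{8p/(5p+2)}$ and $\langle u^2\rangle^{1/2}\ge c\langle|u|^p\rangle^{1/p}$. The Paley–Zygmund inequality gives the last assertion. ∎

## VII. Discussion

Mode switching has a simple cause in this model. Information grows as the square of a movement's amplitude, while effort grows as its $p$th power. For $p<2$ information is therefore cheaper in bulk, even though the running cost is strictly convex. At small noise, the two thresholds postulated in [2] then appear in every asymptotically optimal controller. A persistent sinusoid, the probe used in [5], is asymptotically optimal at $p=2$ and loses an unbounded factor for $1<p<2$.

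The formulas can be compared with experiment. For $1<p<2$, model a loss of sensory salience by scaling $\gamma$ down. Since $G\propto\beta^{1/p-3/2}$, equation (4) gives

$$
\Lambda^{(4+p)/2}\propto\beta^{3p/2-3}\gamma_1^{-p},\qquad L^{(4+p)/2}\propto\beta^{1+5p/2}\gamma_1^{-p}.
$$

The optimal effort $(g_*-m)\Lambda$ always rises as salience falls. The burst rate $1/(DL)$ also rises, as long as $\gamma_0^2>2p/(2+3p)$. Fish in darkness show both trends, and their velocity distributions are markedly non-Gaussian [2], [7], in qualitative agreement with Corollary VI.2.

Other normative accounts of sensing movements include [14] and [15]. The failure of the separation principle under bilinear observations is studied in [16]. Threshold, batched or cyclic schedules are known to be optimal or nearly optimal in several models where observations are bought directly [17]–[19], while a strictly convex price for information leads to continuous acquisition [20]. In those models the price of information is part of the problem statement. Here it is derived from the mechanics and a nonlinear sensor.

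Two of our methods have close precedents. Bounding a nonlinear filter by a linear Gaussian one goes back to Bobrovsky and Zakai [21]. Lower bounds through a rescaled limiting control problem were obtained for fully observed tracking in [22].

The results hold to leading order in the noise, in one dimension, and for a known scene satisfying (A1). They do not cover $p=1$. At $p=2$, Theorem 3 excludes pauses of length comparable to $L$, but not shorter ones. For $p<2$ the limiting schedule is periodic, so a clock and an uncertainty trigger cannot be distinguished at this order. Accounting for irregular dwell times will require finite noise or a richer model.
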